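# Model-based Reinforcement Learning Below the Sensor Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to control a nonlinear system whose dynamics lie in a known $d$-dimensional space and whose state is measured with Gaussian noise. With exact measurements, regret of order $\mathrm{poly}(d)\sqrt T$ is attainable in $T$ episodes. We determine what sensor noise does to this guarantee. For Lipschitz dynamics with fixed horizon and state dimension, posterior sampling has regret
$$\tilde O\Big(\min_{k\ge1}\big\{\sqrt{d^kT\log N}+T\lambda^{k+1}\big\}\Big),$$
where $\lambda$ is the size of the sensor noise relative to the process noise and $N$ is a covering number. We construct classes on which no algorithm does better. Each further power of $\lambda$ in accuracy therefore costs another factor of $d$ in episodes. At a fixed noise ratio, no regret bound that is polynomial in the problem size times $T^{1-c}$ is possible, even with two-step episodes.

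## 1 Introduction

We study reinforcement learning in an unknown nonlinear dynamical system whose state is seen only through a noisy sensor. The agent has a parametric model of the dynamics and competes with the best controller that uses the same sensor. We ask whether a model with few parameters can still be learned in few episodes.

When the state is measured exactly, the answer is yes. Osband and Van Roy [1] bound regret by the eluder dimension [2] and the covering number of the class of dynamics. For dynamics that are linear in known nonlinear features, Kakade et al. [3] prove $\sqrt T$ regret polynomial in the number of features, and Mania et al. [4] give guarantees for identification. Flynn et al. [5] treat Gaussian process priors on unbounded state spaces. All of these analyses regress the next state on the current one, so they need the current state to be known.

Much less is understood with noisy measurements. Linear systems remain learnable [6], while general partially observed problems need exponentially many episodes in the horizon [7]. Polynomial guarantees hold for *revealing* problems, where the latent process has few states or low rank and the emission operator is well conditioned [8, 9, 10]. Lower bounds for that setting appear in [11]. A nonlinear system with additive Gaussian sensor noise generally meets neither condition. Such systems are common in practice [12], but to our knowledge it has remained open whether the guarantees of [1, 3] extend to them.

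In this paper we show that they do not, and we identify the rate that replaces them. Through a noisy sensor, the agent sees the dynamics averaged over the states that are consistent with its measurements. The $j$th cumulant of this average has size about $\lambda^j$ for $j\ge2$, and it is a polynomial of degree $j$ in the parameters. Reaching accuracy $\lambda^{k+1}$ is therefore a linear problem in about $d^k$ dimensions. We show that posterior sampling for reinforcement learning (PSRL) [13, 14] attains the resulting bound for every $k$ at once, and we prove a matching lower bound.

Our upper bound uses the reduction from posterior sampling to confidence sets and a sum of widths [1, 2, 14], with the likelihood-based sets of [8, 9]. Comparing Gaussian mixtures through their moments is an established technique [15, 16], and the rate $\sqrt{d^kT}$ is known for bandits with polynomial rewards [17]. In our problem the dynamics are linear in the parameters, and the higher degrees are created by the sensor.

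## 2 Problem formulation

An episode has $H$ steps. The state $x_h\in\mathbb R^n$ and the measurement $y_h\in\mathbb R^n$ evolve as
$$x_1=\sigma\xi_1,\qquad y_h=x_h+\nu\zeta_h,\qquad x_{h+1}=f(x_h,a_h)+\sigma\xi_{h+1}.$$
Here $\xi_h,\zeta_h$ are independent standard Gaussian vectors and $\sigma,\nu>0$ are known. The action set is finite, but its size enters none of our upper bounds.

The agent observes only $\tau_h=(y_1,a_1,\dots,y_h,a_h)$. A policy $\pi$ chooses $a_h$ from $(\tau_{h-1},y_h)$. Given known reward functions $r_h$ with values in $[0,1]$, its value is
$$V^f(\pi)=\mathbb E^{f}_\pi\sum_{h=1}^H r_h(x_h,y_h,a_h).$$
We fix a measurable choice of optimal policy $\pi^f$. If the true dynamics are $f^*$ and the agent uses $\pi_t$ in episode $t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^{f^*}(\pi^{f^*})-V^{f^*}(\pi_t)\big).$$

The agent knows a class $\mathcal F$ that contains $f^*$.

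**Definition 1 ($d$-dimensional class).** A class $\mathcal F$ is *$d$-dimensional* if it lies in an affine space of functions of dimension at most $d$. Its *diameter* is the supremum of $|f(x,a)-f'(x,a)|$ over $f,f'\in\mathcal F$ and all $(x,a)$.

For example, the model $f=W\phi(x,a)$ of [3, 4] with $p$ features is $np$-dimensional. When all members of $\mathcal F$ are $L$-Lipschitz in $x$, with $L\ge1$, we define the *relative sensor noise*
$$\lambda=L\nu/\sigma .$$

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_1$ for the total mass of a signed measure. Total variation distance is half the $\|\cdot\|_1$ distance. We let $\delta_\pi(f,g)$ be the $\|\cdot\|_1$ distance between the laws of $\tau_H$ under $f$ and $g$ when the agent follows $\pi$. The letter $c$ denotes an absolute constant, and $C_k$ a quantity at most $(2k)^{ck}$. Both may change from line to line.

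## 3 Main results

PSRL starts from a prior on $\mathcal F$. Its expected regret is taken with $f^*$ drawn from that prior.

> **Algorithm 1: PSRL with noisy measurements**
>
> For episodes $t=1,2,\dots$:
> 1. Draw $f_t$ from the posterior given all past measurements and actions.
> 2. Follow $\pi_t=\pi^{f_t}$ for one episode.

Let $N$ be the size of a smallest subset of $\mathcal F$ that covers $\mathcal F$ in the supremum norm at radius $\sigma/(HT^3)$. Put
$$b=\log(2NT^2).$$
We have $N\le|\mathcal F|$. For a $d$-dimensional class of diameter $R$, a volume argument also gives $N\le(1+2RHT^3/\sigma)^d$.

**Theorem 1 (Expected regret with accurate sensors).** *Let $\mathcal F$ be a $d$-dimensional class of $L$-Lipschitz dynamics with diameter at most $R$. For every prior, every $T\ge8$ and every integer $k\ge1$, PSRL satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le C_kH^2\Big(1+\frac R\sigma\Big)(\log T)^{k/2}\sqrt{b\,d^k\,T\log(dT)}\;+\;H^2T\big(14\lambda\sqrt n\log T\big)^{k+1}.$$

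The algorithm does not depend on $k$. An optimistic variant satisfies the same bound for every fixed $f^*\in\mathcal F$ (Appendix D). The next result shows that the trade-off between the two terms is unavoidable.

**Theorem 2 (Lower bound of order $k$).** *Let $\nu\le\sigma$, $L\ge1$, $k\ge2$, $m\ge4$ and $T\ge1$. Put $H=2$, $n=2k$ and $\lambda_T=\lambda/\sqrt{\log(16kT)}$. In each case below there are rewards and a $km$-dimensional class of $m^k$ $L$-Lipschitz dynamics such that, under the uniform prior, every algorithm obeys the stated bound.*

*(a) With $|f|\le\sigma\sqrt k\min\{1,\lambda_T\}$ for all members,*
$$\mathbb E\,\mathrm{Regret}(T)\ge36^{-k}\min\big\{T,\;T\lambda_T^k,\;\sqrt{m^kT}\big\}-1 .$$

*(b) If $\lambda_T\ge18\sqrt k$ and $T<m^k/8$, then with $|f|\le5k\sigma$ for all members,*
$$\mathbb E\,\mathrm{Regret}(T)\ge T/16-1.$$

To read these results, fix $k$, $n$, $H$ and $R/\sigma$ and ignore logarithms. Let $\lambda^{k+1}\lesssim\varepsilon\lesssim\lambda^k$. For classes of polynomial cardinality, average regret $\varepsilon$ then takes of order $d^k/\varepsilon^2$ episodes in the worst case. Part (b) shows that, without a bound on $L$, any positive sensor noise can make learning exponentially slow in $d$.

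**Corollary 1 (The regret exponent).** *Fix $\alpha\in(0,1)$, $\beta>0$ and $n\ge2\lceil1/\alpha\rceil$, with $H=2$, $L=1$ and $R=2\sigma\sqrt n$. Let $d=\lceil T^\alpha\rceil$ and $\nu/\sigma=T^{-\beta}$. Over $d$-dimensional classes with $\log|\mathcal F|\le n\log d$, the minimax regret is, up to logarithmic factors,*
$$T^{\,\min_{k\ge1}\max\{(1+k\alpha)/2,\;1-(k+1)\beta\}}.$$

*Proof.* The upper bound follows from Theorem 1 and Appendix D. For the lower bound, let $k\ge1$ be the least integer with $(1+(k+1)\alpha)/2>1-(k+1)\beta$. Then $k+1\le\lceil1/\alpha\rceil$, so we may apply Theorem 2(a) at order $k+1$, padding the state with coordinates on which $f=0$. This gives the exponent $1-(k+1)\beta$.

If $k\ge2$, the same theorem at order $k$ gives the exponent $(1+k\alpha)/2$, by minimality of $k$. If $k=1$, the bandit example in Appendix C.1 gives that exponent. ∎

Theorem 1 is informative only when the sensor noise is small. For bounded dynamics we can handle any noise level, without a Lipschitz assumption.

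**Theorem 3 (Expected regret at any noise level).** *Let $\mathcal F$ be $d$-dimensional with $|f|\le B\sigma$ for all members. There is $\gamma>0$, depending only on $\nu/\sigma$, with the following property. For every prior, $T\ge8$ and $k\ge1$, writing $D=(d+1)^k$, PSRL satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le cH^2e^{B^2}2^{n/16}\,T^{1-\gamma/2}\sqrt{bD\log(1+TD)}+2H^2T\sum_{j>k}\frac{B^j}{\sqrt{j!}} .$$

**Corollary 2 (Fixed noise has a quasi-polynomial cost).** *Fix $\nu/\sigma\in(0,1]$. Consider $d$-dimensional classes of $1$-Lipschitz dynamics with $|f|\le\sigma$, $n\le\log d$ and $H\le d$. In the worst case, the number of episodes after which the expected average regret is below $d^{-2}$ is*
$$d^{\,\Theta(\log d/\log\log d)}.$$
*In particular, for no $\epsilon>0$ is there a regret bound $\mathrm{poly}(d,n,H)\,T^{1-\epsilon}$.*

*Proof.* In Theorem 3, some $k=O(\log d/\log\log d)$ makes the second term at most $T/(3d^2)$. Since $b=O(d\log(dT))$, the first term is also at most $T/(3d^2)$ once $T\ge d^{O(k)}$.

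For the converse, apply Theorem 2(a) with $k=\lfloor\log d/\log\log d\rfloor$, $m=\lfloor d/k\rfloor$ and $T=m^k$. For large $d$ we have $k\le\log(16kT)\le\log^2d$. The first inequality gives $|f|\le\sigma$. The second gives regret at least
$$T\Big(\frac{\lambda}{36\log d}\Big)^k-1\ge Td^{-1-o(1)}-1\ge T/d^2.\qquad∎$$

Finally, the linear structure in Theorem 1 cannot be replaced by a bound on the eluder dimension. We use the definition for vector-valued functions from [1]. At scale $\epsilon$, it is the length of the longest sequence of inputs $z_1,z_2,\dots$ such that, for some $\epsilon'\ge\epsilon$, each $j$ admits $f,f'\in\mathcal F$ with
$$\sum_{i<j}|f(z_i)-f'(z_i)|^2\le\epsilon'^2<|f(z_j)-f'(z_j)|^2 .$$

**Theorem 4 (Eluder dimension does not suffice).** *Let $\nu\le\sigma$, $L\ge1$, $k\ge24$, $H=2$, $n=2k+1$ and $T<e^{k/8}/8$. There are rewards and a class of at most $2^k$ $L$-Lipschitz dynamics, with diameter at most $2\sigma$ and eluder dimension at most $5$ at every scale, such that under the uniform prior every algorithm has*
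$$\mathbb E\,\mathrm{Regret}(T)\ge T\min\{1,\lambda\}/24-1 .$$

Sections 4–6 prove the upper bounds. The lower bounds are proved in Appendix C.

## 4 Cumulant features

Given the agent's history, the next state follows a Gaussian mixture. In this section we describe such mixtures by vector-valued functions that are linear in a lifted parameter.

For a bounded random vector $Z$, let $M_j(Z)=\mathbb EZ^{\otimes j}$ be its $j$th moment tensor. Let $\kappa_j(Z)$ be its $j$th cumulant tensor, the $j$th derivative of $v\mapsto\log\mathbb Ee^{\langle v,Z\rangle}$ at zero. With $\xi$ an independent standard Gaussian vector, define
$$w(Z,Z')=\|\mathrm{law}(Z+\xi)-\mathrm{law}(Z'+\xi)\|_1,\qquad \Delta_k(Z,Z')=\sum_{j=1}^k|\kappa_j(Z)-\kappa_j(Z')| .$$

**Lemma 1 (Mixtures and cumulants).** *Suppose that $|Z-\mathbb EZ|\le\varrho$ and $|Z'-\mathbb EZ'|\le\varrho$, with $\varrho\le1/2$. For every $q\ge2$,*
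$$w(Z,Z')\le C_k\Delta_k(Z,Z')+4\varrho^{k+1},\tag{1}$$
$$\Delta_k(Z,Z')\le C_k\big(1+|\mathbb EZ-\mathbb EZ'|\big)\,q^{k/2}\big(w(Z,Z')+e^{-q}\big).\tag{2}$$

The proof is in Appendix A. The truncation error $\varrho^{k+1}$ appears only in (1). This asymmetry matters, because an error in (2) is multiplied by about $d^{k/2}$ in the regret.

Choose $f_0\in\mathcal F$, and choose $\phi_1,\dots,\phi_d$ among the functions $f-f_0$ so that they span all such differences. Write $f=f_0+\sum_i\theta_i(f)\phi_i$. Let $\mathrm{mon}(f)$ be the vector of all monomials in $\theta(f)$ of degree at most $k$. Define
$$u(f)=\mathrm{mon}(f)-\mathrm{mon}(f^*),$$
which has at most $D=(d+1)^k$ coordinates.

**Lemma 2 (Linear representation).** *Fix an action $a$ and a random state $X$ such that $Z_f=f(X,a)/\sigma$ is bounded for each $f\in\mathcal F$. For $j\le k$, both $\kappa_j(Z_f)-\kappa_j(Z_{f^*})$ and $M_j(Z_f)-M_j(Z_{f^*})$ are linear functions of $u(f)$. The linear maps depend only on $a$ and the law of $X$.*

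*Proof.* The vector $Z_f$ is affine in $\theta(f)$. Joint moments and joint cumulants are multilinear. Hence $M_j(Z_f)$ and $\kappa_j(Z_f)$ are polynomials of degree at most $j$ in $\theta(f)$. ∎

We will apply Lemma 2 to the conditional law of the state under the *true* dynamics. The agent does not know this law, but it is common to all candidates $f$, which is all that the analysis needs.

## 5 Confidence sets

Fix the cover of size $N$ from Section 3, and let $\bar f$ be an element of it nearest to $f$. Let $\mathcal L_t(g)$ be the likelihood under $g$ of the measurements in episodes $1,\dots,t-1$, given the actions. Define
$$\mathcal C_t=\big\{f\in\mathcal F:\ \mathcal L_t(\bar f)\ge e^{-b}\mathcal L_t(g)\text{ for every }g\text{ in the cover}\big\}.$$

**Proposition 1 (Validity of the confidence sets).** *Let $T\ge8$. For any algorithm and any $f^*\in\mathcal F$, with probability at least $1-2T^{-2}$, every $t\le T$ satisfies*
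$$f^*\in\mathcal C_t\qquad\text{and}\qquad\sum_{s<t}\delta_{\pi_s}(f,f^*)^2\le25b\quad\text{for all }f\in\mathcal C_t .$$

*Proof.* This is the usual likelihood argument, as in [8, 9]. Suppose first that the data come from $g^*=\overline{f^*}$. Two laws at $\|\cdot\|_1$ distance $\delta$ have Hellinger affinity at most $\sqrt{1-\delta^2/4}\le e^{-\delta^2/8}$. So for each $g$ in the cover,
$$\frac{\mathcal L_t(g)}{\mathcal L_t(g^*)}\qquad\text{and}\qquad\Big(\frac{\mathcal L_t(g)}{\mathcal L_t(g^*)}\Big)^{1/2}\exp\Big(\frac18\sum_{s<t}\delta_{\pi_s}(g,g^*)^2\Big)$$
are nonnegative supermartingales starting at one. By the maximal inequality, all $2N$ of them stay below $e^b$ with probability at least $1-T^{-2}$. On this event $f^*\in\mathcal C_t$, and every $f\in\mathcal C_t$ satisfies $\sum_{s<t}\delta_{\pi_s}(\bar f,g^*)^2\le12b$.

Shifting a Gaussian with covariance $\sigma^2I$ by $v$ changes it by at most $|v|/\sigma$ in $\|\cdot\|_1$. Coupling step by step therefore gives $\delta_\pi(f,\bar f)\le T^{-3}$ for all $f$ and $\pi$. Replacing $g^*$ by $f^*$ as the source of the data thus changes the probability of the event by at most $T^{-2}$. On the event, the triangle inequality gives
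$$\sum_{s<t}\delta_{\pi_s}(f,f^*)^2\le24b+8T^{-5}\le25b.\qquad∎$$

### 5.1 Summing the widths

Each policy will define a seminorm on the lifted parameters. We need the eluder-type principle that errors which are small on past policies cannot often be large on the current one. The proof replaces each seminorm by a supporting linear functional and applies the elliptical potential argument [18]. Related bounds for $\ell_1$ norms appear in [8, 9, 19].

**Lemma 3 (Sum of seminorms).** *Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(T)}$ be seminorms on a space of dimension at most $D$, and let $\beta>0$. Suppose that $u_1,\dots,u_T$ satisfy $\|u_t\|_{(s)}^2\le\beta$ for all $s,t$, and $\sum_{s<t}\|u_t\|_{(s)}^2\le\beta$ for all $t$. Then*
$$\sum_{t=1}^T\|u_t\|_{(t)}\le2\sqrt{\beta DT\log(1+TD)} .$$

*Proof.* We may assume that the $u_t$ span $\mathbb R^D$. Take as a basis $D$ of them with the largest absolute determinant. By Cramer's rule, all coordinates of every $u_t$ then lie in $[-1,1]$.

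By the Hahn–Banach theorem, there is $v_t$ with $\langle v_t,u_t\rangle=\|u_t\|_{(t)}$ and $|\langle v_t,u\rangle|\le\|u\|_{(t)}$ for all $u$. Evaluating at the basis vectors gives $|v_t|^2\le D\beta$.

Let $\Sigma_t=(\beta/D)I+\sum_{s<t}v_sv_s^\top$. Then $u_t^\top\Sigma_tu_t\le2\beta$. By Cauchy–Schwarz and the first hypothesis,
$$\|u_t\|_{(t)}^2\le2\beta\min\{1,v_t^\top\Sigma_t^{-1}v_t\}\le4\beta\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.$$
Since $\operatorname{tr}\Sigma_{T+1}\le\beta+TD\beta$, the right side sums to at most $4\beta D\log(1+TD)$. Cauchy–Schwarz over $t$ completes the proof. ∎

## 6 Analysis

We first combine the results of Section 5 into a general regret bound.

**Proposition 2 (Regret from a seminorm representation).** *Let $T\ge8$, $\Gamma>0$, $\varepsilon\ge0$ and $\gamma\in(0,1]$. Suppose that for each $f^*$ there are seminorms $\|\cdot\|_\pi$ on the span of $\{u(f):f\in\mathcal F\}$ such that, for all $f$ and $\pi$,*
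$$|V^f(\pi)-V^{f^*}(\pi)|\le\|u(f)\|_\pi+\varepsilon,\qquad\|u(f)\|_\pi\le\Gamma\big(\delta_\pi(f,f^*)+1/T\big)^\gamma .$$
*Then PSRL satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le15\,\Gamma\,T^{1-\gamma/2}\sqrt{bD\log(1+TD)}+T\varepsilon+4H .$$

*Proof.* Given the data before episode $t$, the sample $f_t$ has the same law as $f^*$ [1, 14]. It follows that
$$\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(V^{f_t}(\pi_t)-V^{f^*}(\pi_t)\big),\tag{3}$$
and that $\mathbb P(f_t\notin\mathcal C_t)=\mathbb P(f^*\notin\mathcal C_t)\le2T^{-2}$. So with probability at least $1-4/T$, the event of Proposition 1 holds and $f_t\in\mathcal C_t$ for all $t$. The complement contributes at most $4H$ to (3).

On the good event, concavity gives
$$\sum_{s<t}\|u(f_t)\|_{\pi_s}^2\le\Gamma^2T^{1-\gamma}(50b+2/T)^\gamma\le\beta:=51b\,\Gamma^2T^{1-\gamma}.$$
Also $\|u(f)\|_\pi^2\le9\Gamma^2\le\beta$ for all $f$ and $\pi$. Lemma 3 now bounds $\sum_t\|u(f_t)\|_{\pi_t}$. ∎

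### 6.1 From measurements to states

Fix $f^*$ and a policy $\pi$. For the rest of this section, $\mathbb E$ refers to one episode of $\pi$ under $f^*$. Given $\tau_h$, let $X_h$ have the conditional law of $x_h$ under $f^*$. The one-step error of a candidate $f$ is
$$w_h(f)=\mathbb E\,w\big(f(X_h,a_h)/\sigma,\ f^*(X_h,a_h)/\sigma\big),$$
where $w$ is computed conditionally on $\tau_h$. Let $P_h^f$ be the law of $(\tau_{h-1},x_h)$ under $f$, and put $\Lambda_h(f)=\|P_h^f-P_h^{f^*}\|_1$.

**Lemma 4 (Simulation in both directions).** *We have*
$$|V^f(\pi)-V^{f^*}(\pi)|\le H\sum_{h<H}w_h(f)\qquad\text{and}\qquad w_h(f)\le\Lambda_h(f)+\Lambda_{h+1}(f).$$

*Proof.* Let $K_h^f$ be the Markov kernel from $(\tau_{h-1},x_h)$ to $(\tau_h,x_{h+1})$. Then
$$P_{h+1}^f-P_{h+1}^{f^*}=(P_h^f-P_h^{f^*})K_h^f+P_h^{f^*}(K_h^f-K_h^{f^*}).$$
The first term has norm at most $\Lambda_h$. The two laws in the second term have the same marginal for $\tau_h$, so that term has norm exactly $w_h$. Hence $w_h\le\Lambda_h+\Lambda_{h+1}$ and $\Lambda_{h+1}\le\Lambda_h+w_h$. Finally, $\Lambda_1=0$, and the expected rewards at step $h$ differ by at most $\Lambda_h$. ∎

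The data control the law of the measurements, whereas $\Lambda_h$ concerns the law of the state. The process noise lets us pass from one to the other.

**Lemma 5 (Deconvolution).** *Let $h\le H$.*

*(a) If $p\ge1$ is an integer and $\nu/\sigma\le1/(7pn^{1/4})$, then $\Lambda_h(f)\le2\delta_\pi(f,f^*)+6\cdot2^{-p}$.*

*(b) In all cases, $\Lambda_h(f)\le2^{1+n/4}\,\delta_\pi(f,f^*)^{\gamma_0}$, where $\gamma_0\in(0,1]$ depends only on $\nu/\sigma$.*

The proof is in Appendix B.

### 6.2 Proof of Theorem 1

We may assume that $14\lambda\sqrt n\log T<1$, since regret never exceeds $HT$. As $L\ge1$, Lemma 5(a) then applies with $p=\lceil\log_2T\rceil\le2\log T$. Together with Lemma 4, it gives
$$w_h(f)\le4\delta_\pi(f,f^*)+12/T.\tag{4}$$

Let $\tilde X_h$ be the projection of $X_h$ onto the ball around $y_h$ of radius $\nu(\sqrt n+\sqrt{2\log T})$. The pair $(X_h,y_h)$ has the law of $(x_h,y_h)$, so Gaussian concentration gives $\mathbb P(\tilde X_h\ne X_h)\le1/T$. Put $Z_{h,f}=f(\tilde X_h,a_h)/\sigma$. Then
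$$\big|\mathbb E\,w(Z_{h,f},Z_{h,f^*})-w_h(f)\big|\le4/T.\tag{5}$$

Given $\tau_h$, the Lipschitz property puts $Z_{h,f}$ within distance
$$\varrho=2\lambda\big(\sqrt n+\sqrt{2\log T}\big)\le3\lambda\sqrt n\log T\le1/4$$
of its mean. The means of $Z_{h,f}$ and $Z_{h,f^*}$ differ by at most $R/\sigma$. So Lemma 1 applies. With $C_k$ the constant in (1), define
$$\|u(f)\|_\pi=C_kH\sum_{h<H}\mathbb E\,\Delta_k(Z_{h,f},Z_{h,f^*}).$$
By Lemma 2, this is an expected sum of norms of linear functions of $u(f)$. It is finite by (2), so it extends to a seminorm on the span of the vectors $u(f)$.

Lemma 4, (5) and (1) give the first condition of Proposition 2, with
$$\varepsilon=4H^2\big(\varrho^{k+1}+1/T\big).$$
Inequality (2) with $q=\log T$, together with (4) and (5), gives the second condition, with
$$\gamma=1,\qquad\Gamma=C_kH^2(1+R/\sigma)(\log T)^{k/2}.$$
To finish, use $D\le(2d)^k$, $\log(1+TD)\le ck\log(dT)$ and $4\varrho^{k+1}\le(14\lambda\sqrt n\log T)^{k+1}$. ∎

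### 6.3 Proof of Theorem 3

Let $G$ be the standard Gaussian measure on $\mathbb R^n$. The density of $Z+\xi$ with respect to $G$ is
$$p_Z(x)=\mathbb E_Z\,e^{\langle Z,x\rangle-|Z|^2/2}.$$
For independent bounded $Z,Z'$ we have $\int p_Zp_{Z'}\,dG=\mathbb E_{Z,Z'}\,e^{\langle Z,Z'\rangle}$. Expanding the exponential gives
$$\|p_Z-p_{Z'}\|_{L^2(G)}^2=\sum_{j\ge1}\frac{|M_j(Z)-M_j(Z')|^2}{j!}.\tag{6}$$

Condition on $\tau_h$, and take $Z=f(X_h,a_h)/\sigma$ and $Z'=f^*(X_h,a_h)/\sigma$. Let $J_h(f)$ be the square root of the sum of the first $k$ terms of (6). Since $|M_j|\le B^j$,
$$w(Z,Z')\le J_h(f)+2\sum_{j>k}B^j/\sqrt{j!}.$$
Both densities have $L^3(G)$ norm at most $e^{B^2}$. Interpolating between $L^1(G)$ and $L^3(G)$ gives
$$J_h(f)\le\|p_Z-p_{Z'}\|_{L^2(G)}\le2e^{B^2}w(Z,Z')^{1/4}.$$

By Lemma 2, the formula $\|u(f)\|_\pi=H\sum_{h<H}\mathbb EJ_h(f)$ defines a seminorm. By Jensen's inequality and Lemmas 4 and 5(b), Proposition 2 applies with
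$$\varepsilon=2H^2\sum_{j>k}B^j/\sqrt{j!},\qquad\gamma=\gamma_0/4,\qquad\Gamma=3H^2e^{B^2}2^{n/16}.\qquad∎$$

## 7 Conclusion

Sensor noise changes the effective dimension of model-based reinforcement learning. At accuracies between $\lambda^{k+1}$ and $\lambda^k$, a $d$-dimensional class of dynamics can behave like a linear class of dimension $d^k$. Posterior sampling adapts to this without being told $k$. At a fixed noise ratio, polynomial guarantees are impossible.

Several questions remain. First, our bounds match for classes of polynomial cardinality. For an unrestricted $d$-dimensional class, $\log N$ is of order $d$, which leaves a gap of $\sqrt d$ in the regret. Second, we have not optimized the dependence on $n$, $H$ or $R/\sigma$. Finally, our results are statistical: both posterior sampling and planning from noisy measurements may be computationally hard.

## A Mixtures and cumulants

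This appendix proves Lemma 1. Moments and cumulants are related by
$$M_j=\sum_{\mathcal P}\bigotimes_{I\in\mathcal P}\kappa_{|I|},\qquad\kappa_j=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{I\in\mathcal P}M_{|I|}.$$
The sums run over the at most $j^j$ partitions of $\{1,\dots,j\}$, and each factor occupies the tensor positions in its block.

The Euclidean norm is multiplicative on tensor products. So if $|Z|,|Z'|\le3$, then $|M_j|\le3^j$ and $|\kappa_j|\le(3j^2)^j$. Replacing one factor at a time in the two formulas gives
$$C_k^{-1}\Delta_k(Z,Z')\le\sum_{j=1}^k|M_j(Z)-M_j(Z')|\le C_k\Delta_k(Z,Z').\tag{7}$$

**Proof of (1).** Translate $Z'$ so that its mean equals $\mathbb EZ$. This changes $w$ by at most $|\mathbb EZ-\mathbb EZ'|$, which is the first term of $\Delta_k$. It leaves the higher cumulants unchanged. We may therefore assume that both vectors are centered, so that $|M_j|\le\varrho^j$. By (6) and (7),
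$$w(Z,Z')\le\sum_{j\le k}|M_j(Z)-M_j(Z')|+2\sum_{j>k}\varrho^j\le C_k\Delta_k(Z,Z')+4\varrho^{k+1}.$$

**Proof of (2).** Let $s=|\mathbb EZ-\mathbb EZ'|$. Suppose first that $s\ge2$. A hyperplane then separates the two supports with margin $1/2$ on each side, so
$$w\ge2\,\mathbb P\big(|\mathcal N(0,1)|\le1/2\big)>1/2.$$
Cumulants of order two and higher are translation invariant, so $\Delta_k\le s+C_k$. This proves (2) in this case.

Now let $s<2$. Translate both vectors by $-\mathbb EZ$, so that $|Z|,|Z'|\le3$. For a symmetric $j$-tensor $S$ with $|S|=1$, consider the Hermite polynomial
$$h_S(x)=\mathbb E_\xi\langle S,(x+\mathrm i\xi)^{\otimes j}\rangle .$$
It satisfies $\mathbb Eh_S(z+\xi)=\langle S,z^{\otimes j}\rangle$ and $\|h_S\|_{L^2(G)}=\sqrt{j!}$.

Gaussian hypercontractivity states that $\|h\|_{L^r(G)}\le(r-1)^{j/2}\|h\|_{L^2(G)}$ for $r\ge2$ and every polynomial $h$ of degree at most $j$ [20, Chapter 5]. Both $p_Z$ and $p_{Z'}$ have $L^2(G)$ norm at most $e^{9/2}$. By Hölder's inequality and then Cauchy–Schwarz,
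$$\begin{aligned}
|\langle S,M_j(Z)-M_j(Z')\rangle|&\le\int|h_S|\,|p_Z-p_{Z'}|\,dG\\
&\le w^{1-1/q}\Big(\int|h_S|^q\,|p_Z-p_{Z'}|\,dG\Big)^{1/q}\\
&\le w^{1-1/q}\,\|h_S\|_{L^{2q}(G)}\,(2e^{9/2})^{1/q}\\
&\le C_k\,q^{k/2}\,w^{1-1/q}.
\end{aligned}$$
Considering $w\ge e^{-q}$ and $w<e^{-q}$ separately gives $w^{1-1/q}\le e\,(w+e^{-q})$. Take the supremum over $S$, sum over $j\le k$, and apply (7). ∎

## B Deconvolution

This appendix proves Lemma 5. Let $\mu$ be the difference between the laws of $(\tau_{h-1},x_h-\sigma\xi_h)$ under $f$ and under $f^*$, so that $\|\mu\|_1\le2$. Let $g_t$ be the density of $\mathcal N(0,tI)$. For a measurable real function $\varphi$ with $|\varphi|\le1$, define
$$F(t)=\iint\varphi(\tau,z+x)\,g_t(x)\,dx\,\mu(d\tau,dz).$$
Then $\Lambda_h(f)=\sup_\varphi F(\sigma^2)$.

Write $\delta=\delta_\pi(f,f^*)$. At $t=\sigma^2+\nu^2$, the function $F$ compares the two laws of $(\tau_{h-1},y_h)$. Further convolution cannot increase their distance, so
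$$|F(t)|\le\delta\qquad\text{for all }t\ge\sigma^2+\nu^2.\tag{8}$$
Both parts extrapolate this bound back to $t=\sigma^2$.

**Part (a).** The derivative in $t$ is $\dot g_t=g_t\,(|x|^2/t-n)/(2t)$, and its $L^1$ norm is at most $\sqrt n/t$. By the heat equation and the semigroup property, $\partial_t^pg_t$ is the $p$-fold convolution of $\dot g_{t/p}$. Hence
$$|F^{(p)}(t)|\le2\,(p\sqrt n/\sigma^2)^p\qquad\text{for }t\ge\sigma^2 .$$

Let $\ell=\sigma^2/(2e\sqrt n)$, and let $Q$ be the Taylor polynomial of $F$ at $\sigma^2$ of degree $p-1$. Since $p!\ge(p/e)^p$, we have $|F-Q|\le2\cdot2^{-p}$ on $[\sigma^2,\sigma^2+\ell]$. The hypothesis gives $\nu^2\le\ell/2$. By (8),
$$|Q|\le\delta+2\cdot2^{-p}\qquad\text{on }[\sigma^2+\nu^2,\ \sigma^2+\ell].$$

Chebyshev's extremal inequality states that a polynomial of degree at most $p$ that is bounded by one on $[-1,1]$ has absolute value at most $\cosh(p\operatorname{arccosh}(1+v))$ at the points $\pm(1+v)$, $v\geq0$. This is at most $\cosh(p\sqrt{2v})$. After rescaling our interval to $[-1,1]$, the point $\sigma^2$ corresponds to $v=2\nu^2/(\ell-\nu^2)\le4\nu^2/\ell$. Therefore
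$$p\sqrt{2v}\le4\sqrt e\,p\,n^{1/4}\nu/\sigma\le1 .$$
Since $\cosh1<2$, we conclude that $|F(\sigma^2)|=|Q(\sigma^2)|\le2\delta+4\cdot2^{-p}$, which implies the claim.

**Part (b).** The function $F$ extends holomorphically to $\operatorname{Re}t>0$, where $\int|g_t|=(\cos\arg t)^{-n/2}$. So $|F|\le2^{1+n/4}$ on the sector $|\arg t|<\pi/4$.

We use the two-constants theorem [21, Section 4.3]. Suppose that a holomorphic function is bounded by $M$ on a domain, and that its modulus has upper limit at most $\delta$ on a boundary set $E$. Then its modulus at a point is at most $\delta^{\gamma_0}M^{1-\gamma_0}$, where $\gamma_0$ is the harmonic measure of $E$ seen from that point.

Apply this at the point $\sigma^2$, in the sector with the ray $E=[\sigma^2+\nu^2,\infty)$ removed, using (8). The harmonic measure of this ray is positive. By scaling, it depends only on $\nu/\sigma$. ∎

## C Lower bounds

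Throughout this appendix $H=2$, $r_1=0$, and $r_2$ is a function of $y_2$ alone. In particular, the agent observes its rewards. We write $\bar\sigma=\sqrt{\sigma^2+\nu^2}\le\sqrt2\,\sigma$.

### C.1 Two tools

**Lemma 6 (Searching for one action).** *Let the models $f_\theta$ be indexed by the action set, which has size $A\ge16$. Suppose there are laws $Q_0,Q_1$ with the following property. Under $f_\theta$, the law of $y_2$ given $(y_1,a_1)$ is within total variation $1/(8T)$ of $Q_1$ if $a_1=\theta$, and of $Q_0$ otherwise.*

*Let $g=\mathbb E_{Q_1}r_2-\mathbb E_{Q_0}r_2\ge0$ and $M=\lfloor8T/A\rfloor$. If $M=0$ or $M\cdot\mathrm{KL}(Q_1\|Q_0)\le1/8$, then under the uniform prior every algorithm has expected regret at least $gT/4-1$.*

*Proof.* Let $T_\theta$ count the episodes with $a_1=\theta$. We compare three experiments.

In the first, every action produces $y_2\sim Q_0$. At most $T/(M+1)\le A/8$ actions can have $T_\theta>M$. So $\mathbb P(T_\theta>M)\le1/8$ on average over $\theta$.

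In the second, action $\theta$ produces $Q_1$ instead. Draw the outcomes of each action in advance. The event $\{T_\theta>M\}$ depends on the outcomes of $\theta$ only through the first $M$ of them. By Pinsker's inequality, its probability changes by at most $1/4$.

The third experiment is the true system. Over $T$ episodes it is within total variation $1/8$ of the second.

So in the true system $\mathbb P(T_\theta>M)\le1/2$ on average over $\theta$. Since $M\le T/2$, this gives $\mathbb E[T-T_\theta]\ge T/4$. Comparing with the policy that always plays $\theta$, the expected regret is at least $g\,\mathbb E[T-T_\theta]-2T/(8T)$. ∎

As an example, take $A=d$ with $16\le d\le T$, and let $f_\theta(x,a)=\rho\bar\sigma\mathbf 1\{a=\theta\}e_1$ with $\rho^2=d/(32T)$. Let $r_2$ indicate that the first coordinate of $y_2$ is positive. Then $\mathrm{KL}(Q_1\|Q_0)=\rho^2/2$ and $g\ge\rho/3$. Lemma 6 recovers the classical bandit lower bound of order $\sqrt{dT}$.

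**Lemma 7 (The sensor hides phases).** *Let $k\le n$ and $\omega=(2/\nu)\sqrt{\log(16kT)}$. Given $(y_1,a_1)$, the first $k$ coordinates of $\omega x_1$, reduced modulo $2\pi$, are within total variation $1/(8T)$ of the uniform law on the $k$-torus.*

*Proof.* The coordinates of $x_1$ are conditionally independent Gaussians with variance $s^2=\sigma^2\nu^2/\bar\sigma^2\ge\nu^2/2$. Put $\epsilon=e^{-\omega^2s^2/2}\le1/(16kT)$. By its Fourier series, each wrapped Gaussian has density within $2\sum_{j\ge1}\epsilon^{j^2}\le4\epsilon$ of one, relative to the uniform law. The total variation over $k$ coordinates is at most $2k\epsilon$. ∎

### C.2 Proof of Theorem 2

The construction is a smooth form of additive secret sharing: $k$ phases that sum to zero look independent as soon as one of them is replaced.

**The class.** Actions and parameters both range over $\{1,\dots,m\}^k$. Let $x^1,\dots,x^k$ be the first $k$ coordinates of the state, with $x^{k+1}=x^1$. Identify the output space $\mathbb R^{2k}$ with $\mathbb C^k$. For $0<\rho\le\lambda_T/6$, define
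$$f_\theta(x,a)_j=\rho\bar\sigma\,e^{\mathrm i\alpha_j},\qquad\alpha_j=\omega\big(x^j-\mathbf 1\{a_j=\theta_j\}\,x^{j+1}\big),\qquad j=1,\dots,k.$$
The $j$th output depends on $\theta$ only through $\theta_j$. So $f_\theta$ is linear in the $km$ indicators $\mathbf 1\{\theta_j=v\}$, and the class is $km$-dimensional. We have $|f_\theta|=\rho\bar\sigma\sqrt k$. The Lipschitz constant is at most
$$2\rho\bar\sigma\omega\le4\sqrt2\,\rho L/\lambda_T\le L .$$

**The two laws.** The vector $\alpha$ is the image of $\omega(x^1,\dots,x^k)$ under an integer matrix with determinant $1-\prod_j\mathbf 1\{a_j=\theta_j\}$. If $a\ne\theta$, the determinant is one and the matrix preserves the uniform law on the torus. If $a=\theta$, it maps that law to the uniform law on the subgroup $\{\sum_j\alpha_j=0\}$.

Let $W_1,\dots,W_k$ be independent standard Gaussian vectors in $\mathbb R^2=\mathbb C$. Let $Q_0$ and $Q_1$ be the laws of $\bar\sigma(\rho e^{\mathrm i\alpha_j}+W_j)_{j\le k}$ when $\alpha$ is uniform on the torus and on the subgroup, respectively. By Lemma 7, they satisfy the total variation hypothesis of Lemma 6.

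**The reward gap.** Write the $j$th coordinate of $y_2/\bar\sigma$ as $s_je^{\mathrm i\psi_j}$ with $s_j\ge0$, and set
$$r_2=\tfrac12\Big(1+\cos\sum_j\psi_j\Big).$$
The differences $\psi_j-\alpha_j$ are independent and symmetric, and they are independent of $\alpha$. Hence
$$g=\tfrac12\chi(\rho)^k,\qquad\chi(\rho)=\mathbb E\cos\arg(\rho+W).$$
Let $U=\operatorname{Re}W$. For $\rho\le1/2$, a change of measure gives
$$\chi(\rho)=e^{-\rho^2/2}\,\mathbb E\frac{U\sinh(\rho U)}{|W|}\ge\rho e^{-\rho^2/2}\,\mathbb E\frac{U^2}{|W|}=\rho e^{-\rho^2/2}\sqrt{\pi/8}\ge\frac\rho2.\tag{9}$$
For any $\rho$, the inequality $\big|z/|z|-1\big|\le2|z-1|$ with $z=1+W/\rho$ gives
$$\chi(\rho)\ge1-4/\rho^2.\tag{10}$$

**The divergence.** Let $\rho\le1/2$. Expand $e^{v\cos x}=\sum_{l\in\mathbb Z}I_{|l|}(v)e^{\mathrm ilx}$, where
$$I_l(v)=\sum_{i\ge0}\frac{(v/2)^{2i+l}}{i!\,(i+l)!}\le\frac{(v/2)^l}{l!}\,I_0(v).$$
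A character $e^{\mathrm i\sum_jl_j\alpha_j}$ has mean one on the subgroup if all $l_j$ are equal, and mean zero otherwise. Therefore
$$\frac{dQ_1}{dQ_0}=\sum_{l\in\mathbb Z}e^{\mathrm il\sum_j\psi_j}\prod_{j=1}^k\frac{I_{|l|}(\rho s_j)}{I_0(\rho s_j)} .$$
Under $Q_0$, all the $s_j$ and $\psi_j$ are independent and the $\psi_j$ are uniform. For $l\ge1$ we have $\mathbb Es_j^{2l}\le2^{2l-1}(1+2^ll!)\le8^ll!$. So each ratio $I_l(\rho s_j)/I_0(\rho s_j)$ has second moment at most $(2\rho^2)^l$. By orthogonality,
$$\mathrm{KL}(Q_1\|Q_0)\le\mathbb E_{Q_0}\Big(\frac{dQ_1}{dQ_0}-1\Big)^2\le2\sum_{l\ge1}(2\rho^2)^{lk}\le4(2\rho^2)^k.\tag{11}$$

**Part (a).** Choose
$$\rho^k=6^{-k}\min\big\{1,\ \lambda_T^k,\ \sqrt{m^k/T}\big\}.$$
Then $\rho\le\min\{1,\lambda_T\}/6$, which gives the stated bound on $|f|$. By (11), $M\cdot\mathrm{KL}(Q_1\|Q_0)\le32\cdot18^{-k}\le1/8$. Lemma 6 and (9) give regret at least $T(\rho/2)^k/8-1$. The claim follows because $8\cdot12^k\le36^k$ for $k\ge2$.

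**Part (b).** Choose $\rho=3\sqrt k\le\lambda_T/6$, so that $|f|\le5k\sigma$. Here $M=0$. By (10), $g\ge\frac12(1-\frac49)\ge\frac14$. Lemma 6 completes the proof. ∎

### C.3 Proof of Theorem 4

By the Gilbert–Varshamov bound, there is $\Theta\subset\{\pm1\}^k$ with $|\Theta|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. Take $\Theta$ as the action set. Put $\rho=\min\{1,\lambda\}/2$ and $\eta=\rho\bar\sigma$. With $\omega$ as in Lemma 7, define
$$f_\theta(x,a)=\Big(\big(\eta k^{-1/2}\,\theta_j\,e^{\mathrm i\omega x^j}\big)_{j\le k},\ \ \eta\mathbf 1\{a=\theta\}\Big)\in\mathbb C^k\times\mathbb R .$$
Since $\log(16kT)\le k/2$, the Lipschitz constant is at most $\eta\omega/\sqrt k\le2\rho\sigma/\nu\le L$.

For $\theta\ne\theta'$ we have $\eta^2\le|f_\theta-f_{\theta'}|^2\le5\eta^2$ at every input. So the diameter is at most $2\sigma$. The $j$th element of an eluder sequence must satisfy $(j-1)\eta^2\le\epsilon'^2<5\eta^2$, so the eluder dimension is at most $5$.

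When the phases are uniform, the law of the first $k$ outputs does not depend on $\theta$. By Lemma 7, the total variation hypothesis of Lemma 6 holds, and $Q_1$ differs from $Q_0$ only by a shift of $\eta$ in the last coordinate. Let $r_2$ indicate that the last coordinate of $y_2$ is positive. Then $g\ge\rho/3$ and $M=0$, and Lemma 6 gives the result. ∎

## D An optimistic variant

The confidence sets of Section 5 also define an algorithm that needs no prior. It is a form of optimistic maximum likelihood [8, 9].

> **Algorithm 2: Optimism with noisy measurements**
>
> For episodes $t=1,\dots,T$:
> 1. Choose $f_t\in\mathcal C_t$ whose optimal value $V^{f_t}(\pi^{f_t})$ is within $1/T$ of the supremum over $\mathcal C_t$.
> 2. Follow $\pi_t=\pi^{f_t}$ for one episode.

On the event of Proposition 1 we have $f^*\in\mathcal C_t$ for all $t$. Hence
$$\mathrm{Regret}(T)\le1+\sum_{t=1}^T\big(V^{f_t}(\pi_t)-V^{f^*}(\pi_t)\big).$$
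The proof of Proposition 2 bounds this sum using only that event and $f_t\in\mathcal C_t$. The complement contributes at most $2H/T$ to the expected regret, and $1+2H/T\le4H$. So Algorithm 2 satisfies the bounds of Theorems 1 and 3 for every fixed $f^*\in\mathcal F$.
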